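# Helly-type Theorems and Linear Algorithms: A Query Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which Helly-type theorems allow one to decide whether $n$ sets have a common point with $O(n)$ primitive operations. A primitive may be any yes-or-no question about a bounded number of the sets, other computation is free, and algorithms may be randomized with bounded error. For every set system with finite Helly number, either $O(n)$ primitives suffice, or $\Omega(n\log n)$ are necessary however the primitives are chosen. The second case occurs exactly when the system contains finite configurations called pseudo-cubes, of one fixed side and of every dimension. The linear class is strictly larger than the class captured by Generalized Linear Programming. For semialgebraic sets of constant description complexity we also show that a Helly-type theorem alone gives an expected linear time decision algorithm on the real RAM.

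## 1 Introduction

The combinatorial algorithms for fixed dimensional linear programming [C95], [SW92], [MSW96] look at their input only a few constraints at a time. They apply to any problem with a suitable abstract objective function. Such problems are called LP-type, or *Generalized Linear Programming* (GLP), problems.

Amenta [A94] observed that every fixed dimensional GLP problem carries a Helly-type theorem, and asked whether every Helly-type theorem leads back to a linear algorithm. She constructed an objective function when the sets can be grown with a parameter and every subfamily first intersects in a unique point. She also showed that the facets of hypercubes, which have Helly number two, admit no objective function of bounded dimension. She left open the characterization of the systems that do admit one.

The purpose of the objective function is to get an algorithm, and later work showed that less will do. Clarkson's analysis rests on a sampling lemma [GW01], and his algorithm works in violator spaces, which have no objective function [GMRS08]. These conditions are sufficient. To our knowledge, no condition has been shown to be both necessary and sufficient. Even for the hypercube, the argument in [A94] excludes only one kind of algorithm.

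In this paper we settle the algorithmic question for the decision problem. We allow every algorithm that examines boundedly many constraints at a time, and we characterize the Helly systems for which some such algorithm is linear. The only obstruction is a generalization of Amenta's hypercube.

Several of our ideas come from learning theory. Our pseudo-cubes adapt those of Daniely and Shalev-Shwartz [DS14], which Brukhim et al. [BCDMY22] showed to characterize multiclass learnability. The duality in Section 4 is in the tradition of the one-inclusion graph [HLW94]. Helly numbers are used to turn a vote into a single hypothesis in [KLMY19] and [BHMZ20]. Our algorithm begins with Clarkson's sampling and reweighting, and adds a sequential test that removes a logarithmic factor. Our lower bound resembles the one for element distinctness in randomized algebraic decision trees [GKMS96], but our queries are arbitrary and a pseudo-cube need have no product structure.

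## 2 Definitions and Background

A *set system* $(X,C)$ is a nonempty set $X$ with a family $C$ of subsets, called *constraints*. Families may list a set more than once. We write $B+h$ and $B-h$ for adding and removing one copy of $h$. A finite family is *feasible* if its members have a common point.

The system is a *Helly system* with Helly number $k\ge2$ if every infeasible finite family has an infeasible subfamily of at most $k$ members. It is *compact* if every subfamily of $C$ whose finite subfamilies are feasible has a common point. The *feasibility problem* is to decide whether a given list $H$ of $n$ constraints is feasible.

Our examples come from graphs that are disjoint unions of finite graphs. In the *clique system* of such a graph, $X$ is the set of maximal cliques, and each vertex gives the constraint consisting of the maximal cliques that contain it. The feasible families are the cliques, so this system is compact and has Helly number two.

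We recall the GLP framework. An *objective function* for a finite family $H$ is a map $w$ from its subfamilies to a totally ordered set with largest element $\Omega$. It takes the value $\Omega$ exactly on the infeasible subfamilies, and for $F\subseteq G\subseteq H$ it obeys two conditions.

1. Monotonicity: $w(F)\le w(G)$.
2. Locality: if $w(F)=w(G)$, then $w(F+h)>w(F)$ exactly when $w(G+h)>w(G)$.

A *basis* of $G$ is a minimal subfamily with the same value. The *combinatorial dimension* is the largest size of a feasible basis. We call $(X,C)$ a *GLP system* if, for some $d$, every finite $H\subseteq C$ has an objective function of combinatorial dimension at most $d$.

**Definition 2.1** *A $t$-local algorithm is a randomized algorithm that reads its input only through queries. A query names $t$ input positions and an arbitrary function $C^t\to\{0,1\}$, and returns the value of the function on the constraints in those positions. On every input the algorithm must solve the feasibility problem with probability at least $2/3$. Its cost is the largest expected number of queries on an input of size $n$.*

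Violation tests and basis computations each amount to a bounded number of such queries. So the fixed dimensional GLP algorithms are local, with cost $O(n)$.

**Definition 2.2** *A pseudo-cube of dimension $m$ and side $\ell$ consists of a finite nonempty set $V$ of vertices, labels $h_1(v),\dots,h_m(v)\in C$ for each $v\in V$, and, for each direction $i\le m$, a partition of $V$ into $i$-lines of at most $\ell$ vertices, such that*

1. *the $m$ labels of each vertex form a feasible family,*
2. *along an $i$-line, the label $h_j$ is constant for every $j\ne i$, and*
3. *the labels $h_i(v)$ of the vertices of an $i$-line form an infeasible family.*

In Amenta's example $V=\{0,1\}^m$, the labels of a vertex are the facets through it, and the lines are the edges. Forgetting a direction of a pseudo-cube leaves a pseudo-cube of one lower dimension.

The following notion will replace the objective function.

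**Definition 2.3** *A sampling rule of order $s$ assigns to each feasible family $B$ of $s$ constraints a family $S(B)\subseteq C$ with no infeasible finite subfamily. A constraint $h$ violates $B$ if $B+h$ is feasible but $h\notin S(B)$. The rule has error $\varepsilon$ if, whenever $h$ and the members of $B$ are drawn independently from one finitely supported distribution on $C$, the probability that $h$ violates $B$ is at most $\varepsilon$.*

One may think of $S(B)$ as the constraints satisfied by a point guessed from $B$. Call a member $h$ of a feasible family $G$ *extreme* if it violates $G-h$. The usual leave-one-out symmetry gives the following.

**Observation 2.1** *If every feasible family of $s+1$ constraints has at most $\varepsilon(s+1)$ extreme members, counted with multiplicity, then the rule has error $\varepsilon$.*

## 3 Statement of Results

**Theorem 3.1 (Main Theorem)** *For a Helly system with Helly number $k$, the following are equivalent.*

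1. *For every $\ell$, the pseudo-cubes of side $\ell$ have bounded dimension.*
2. *The pseudo-cubes of side $8k^2(k+1)^2$ have bounded dimension.*
3. *For every $\varepsilon>0$ there is a sampling rule with error $\varepsilon$.*
4. *For some $t$ there is a $t$-local algorithm of cost $O(n)$.*

*If these conditions fail, then for every fixed $t$, every $t$-local algorithm has cost $\Omega(n\log n)$.*

The linear algorithm has one-sided error, since it reports infeasibility only when it has found a small infeasible subfamily. Its leading constant depends only on $k$. For compact systems, one further primitive, which merges $k+1$ points into one, removes the error and produces a common point (Theorem 5.2). The primitives are shown to exist, and we make no general claim about the time needed to evaluate them.

The linear class contains all GLP systems and all Helly systems of finite VC dimension. The first containment is strict.

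**Theorem 3.2** *There is a compact Helly system with Helly number two that has a sampling rule with error $2/(s+1)$ for every order $s\ge1$, and hence a local algorithm of cost $O(n)$, but is not a GLP system.*

So Amenta's question about objective functions and the question about algorithms have different answers. In the other direction, pseudo-cubes cannot be replaced by ordinary cubes. Application 6.1 gives a system that needs $\Omega(n\log n)$ queries and does not contain even a square.

Finally we turn from queries to running time. For semialgebraic constraints of constant description complexity, we obtain the following on the real RAM.

1. If the input has bounded Helly number, feasibility can be decided without error in expected linear time. The optimal parameter of a parameterized Helly system can be found in the same time whenever the minima are attained, with no assumption that they are unique.
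2. If the whole semialgebraic family is a compact Helly system, a common point or an infeasible subfamily can be found in deterministic linear time.

## 4 Sampling rules from Helly systems

We first explain why pseudo-cubes obstruct objective functions. Locality lets us add constraints one at a time, which gives the following.

**Observation 4.1** *If $w(F+h)=w(F)<\Omega$ for every $h\in A$, then $F\cup A$ is feasible.*

Given an objective function on the labels of a pseudo-cube, choose the vertex $v$ whose labels have the largest value. Suppose they have a basis with fewer than $m$ members. Then for some $i$, the family $F$ of labels $h_j(v)$ with $j\neq i$ already attains this value. No label on the $i$-line through $v$ can raise it, so these labels are feasible together, a contradiction. Thus the combinatorial dimension is at least $m$.

For sampling rules there is a converse.

**Theorem 4.1** *Let $0<\varepsilon<1$ and $M=\lceil 2km/\varepsilon\rceil$. A Helly system with Helly number $k$ that has no pseudo-cube of dimension $m$ and side $\ell=\lceil 2k^2/\varepsilon\rceil$ has a sampling rule of order $M-1$ with error $\varepsilon$.*

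**Proof:** Suppose that no rule of order $M-1$ gives every feasible family of $M$ constraints at most $\varepsilon M$ extreme members. By Observation 2.1, it is enough to construct a pseudo-cube under this assumption.

A rule is a choice of one bit for each pair $(B,h)$, and each requirement on it involves finitely many bits. By Tychonoff's theorem, the requirements already fail on a finite subfamily of $C$. So we may assume that $C$ is finite.

Call $(B,A)$ a *conflict* if $B$ has $M-1$ members, $A$ is an infeasible set of at most $k$ distinct constraints, and $B+h$ is feasible for each $h\in A$. Take a variable $z(B,h)\ge0$ for each feasible $B+h$, and minimize $\Delta$ subject to

$$\sum_{h\in A}z(B,h)\ge1\quad\text{for each conflict }(B,A),$$

$$\sum_{h\in G}z(G-h,h)\le\Delta\quad\text{for each feasible }G\text{ with }M\text{ members}.$$

The second sum respects multiplicity. Given an optimal solution, let $S(B)$ consist of those $h$ for which $B+h$ is feasible and $z(B,h)<1/k$. This family contains no infeasible set of size at most $k$. By the Helly property we have a sampling rule, and each $G$ has at most $k\Delta$ extreme members. Hence $\Delta>\varepsilon M/k\ge2m$.

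Linear programming duality gives nonnegative rationals $p(G)$ and $q(B,A)$ with $\sum p=1$, $\sum q=\Delta$, and

$$\sum_{A\ni h}q(B,A)\le \operatorname{mult}(h,B+h)\,p(B+h).\qquad(1)$$

Here $\operatorname{mult}(h,G)$ is the multiplicity of $h$ in $G$. Let $Q$ be a common denominator, and make $Qp(G)$ *cards* for each $G$. A card has $M$ *slots*, which hold the members of $G$. The *remainder* of a slot is the family held by the other slots of its card.

A *bundle* for the conflict $(B,A)$ consists of one slot holding each $h\in A$, all with remainder $B$. By (1), we can form $Qq(B,A)$ bundles for each conflict, with no slot used twice. There are now $Q$ cards and $\Delta Q$ bundles.

While some card has fewer than $\Delta$ slots in bundles, delete it and dissolve the bundles that meet it. Deleting all the cards in this way would dissolve fewer than $\Delta Q$ bundles, which is impossible. So we are left with a nonempty set of cards, each having at least $\Delta$ slots in bundles.

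A vertex of our pseudo-cube is one of these cards together with a sequence of $m$ distinct slots on it. Its labels are the contents of those slots, so they are feasible. Fix a direction $j$, and divide the vertices into classes according to their labels in the other directions. We must divide each class into lines.

Call a vertex *active* if its $j$th slot is in a bundle. With the card and the other $m-1$ slots fixed, there are at most $M$ choices of the $j$th slot, and at least $\Delta-m+1\ge\Delta/2$ of them are active. So at least a fraction $\varepsilon/(2k)$ of each class is active.

For each bundle, identify the remainders of its slots with one another, slot by slot, preserving contents. Group together the active vertices whose $j$th slots belong to the same bundle and whose other slots correspond under this identification. Each group has at most $k$ vertices, lies in one class, and has infeasible $j$th labels.

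A class of $P$ vertices therefore contains at least $P\varepsilon/(2k^2)\ge P/\ell$ groups. Since $k\le\ell$, we can distribute its inactive vertices among these groups so that no group exceeds size $\ell$. The enlarged groups are the $j$-lines. □

## 5 Linear algorithms from sampling rules

Throughout this section $\theta=1/(k+1)^2$ and $\varepsilon=\theta/4$, and $S$ is a sampling rule of order $s$ with error $\varepsilon$. Lower order terms may depend on $k$, $s$ and the error probability.

Clarkson's linear algorithm summarizes a subproblem by a basis, against which a constraint can be tested in one step. We have no bases. Our summary will have logarithmic size, and the main task is to consult it in a constant expected number of steps.

Let $T=\lceil(\log_2n)/\varepsilon\rceil$. A *committee* is a list of $T$ feasible families, each consisting of $s$ input constraints. Given a committee, let $f(h)$ be the fraction of its members $B$ with $h\notin S(B)$. We call $h$ *light* if $f(h)\le\theta$ and *heavy* if $f(h)\ge1/k$.

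**Lemma 5.1** *Given $W\subseteq H$, an expected $O((|W|+\sqrt n)\log n)$ queries of arity $s+1$ yield either an infeasible subfamily of $s+1$ constraints or a committee for which every member of $W$ is light. The probability of obtaining a committee for which more than*
$$u=(sT+1)\sqrt n\ln n=O(\sqrt n\log^2n)$$
*members of $H$ are not light is at most $1/n$.*

**Proof:** Draw a uniform sample $R$ of $\lceil\sqrt n\rceil$ members of $H$, with replacement. Give each member of $W\cup R$ weight one, and repeat the following step until the committee has $T$ members.

Draw $B$ by taking $s$ independent samples from $W\cup R$ in proportion to weight. If $B+h$ is infeasible for some $h\in W\cup R$, stop and report it. Otherwise find the violators of $B$ in $W\cup R$. If they carry at most a fraction $2\varepsilon$ of the weight, append $B$ to the committee and double their weights.

By Markov's inequality, each step stops or appends with probability at least $1/2$. This gives the query bound. The final total weight is at most $n(1+2\varepsilon)^T\le2^{4\varepsilon T}$. So no weight is doubled more than $\theta T$ times, and all of $W\cup R$ is light.

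There are at most $n^{sT}$ possible committees. If one of them has more than $u$ constraints that are not light, then $R$ avoids all of these with probability at most $e^{-u/\sqrt n}=n^{-sT-1}$. A union bound finishes the proof. □

**Theorem 5.1** *For $0<\delta\le1/3$ there is an $(s+1)$-local algorithm of cost $O(k^2\log(k/\delta))\,n+o(n)$. It never errs on a feasible input, and on an infeasible input it finds an infeasible subfamily of $s+1$ constraints with probability at least $1-\delta$.*

**Proof:** Start with $W=\emptyset$ and perform $k+1$ rounds. Each round applies Lemma 5.1, and halts if this reports an infeasible subfamily. Otherwise it *screens* every $h\in H$, and adds those that are kept to $W$. If all rounds are completed, answer that $H$ is feasible.

To screen $h$, run a random walk from $0$. At each step draw a uniform member $B$ of the committee, and move by $-1$ if $h\in S(B)$ and by $2k-1$ otherwise. Discard $h$ as soon as the walk reaches $-b$, where $b=\lceil2k\ln(k/\delta)\rceil$. Keep $h$ if this does not happen within $J=\lceil n^{1/4}\rceil$ steps.

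The mean step is $2kf(h)-1$. For a light constraint it is at most $-1/2$, because $\theta\le1/(4k)$. By optional stopping, the expected number of steps is then at most $2b$, and so $h$ is kept with probability at most $2b/J$.

By Lemma 5.1, the expected number of queries for screening in one round is at most $2bn+uJ+J=2bn+o(n)$. The expected growth of $W$ is at most $2bn/J+u+1=O(n^{3/4})$. Hence the calls to Lemma 5.1 cost $o(n)$, and the total cost is as claimed.

For a heavy constraint, put $\rho=1-1/(2k)$ and $f=f(h)$. Then
$$E\,\rho^{\text{step}}=\rho^{-1}(1-f+f\rho^{2k})\le\rho^{-1}\bigl(1-(1-1/e)/k\bigr)\le1.$$
So $\rho$ raised to the position of the walk is a supermartingale, and $h$ is discarded with probability at most $\rho^b\le\delta/k$.

Now suppose that $A\subseteq H$ is infeasible, with $|A|\le k$. Every $S(B)$ omits a member of $A$. So for every committee some member of $A$ is heavy, and that member is not yet in $W$. Except with probability $\delta$, each of the first $k$ rounds either halts or adds a new member of $A$ to $W$. The last round then cannot produce a committee, so it reports an infeasible subfamily. □

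**Application 5.1** *Systems of finite VC dimension.*

Let $x(B)$ be any common point of $B$, and let $S(B)$ be the constraints that contain it. If $(X,C)$ has finite VC dimension, so do the ranges $\{h\in C\mid x\notin h\}$. By the $\varepsilon$-net theorem [HW87], for a large constant $s$ the sample $B$ is an $\varepsilon/2$-net for these ranges with probability at least $1-\varepsilon/2$. So this rule has error $\varepsilon$, and Theorem 5.1 applies with an arbitrary choice of points.

We now show how to produce a point in a compact system. Choose a point $x(B)\in\bigcap S(B)$, and enlarge $S(B)$ to all constraints containing $x(B)$. This does not increase the error.

A *merge* of points $x_0,\dots,x_k$ is a point lying in every constraint of $C$ that contains at least $k$ of them. Any $k$ such constraints share some $x_i$, so a merge exists by the Helly property and compactness. For convex sets, a Radon point is a merge. In universal algebra this is a near-unanimity operation [BP75]. It acts on computed points, so it is not a local query.

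**Theorem 5.2** *In a compact Helly system with the rule above, one can find, without error, a common point of $H$ or an infeasible subfamily of $s+1$ constraints. The expected work is $(k+1)n+o(n)$ membership tests, together with $o(n)$ merges, evaluations of $x(B)$, and feasibility tests on $s+1$ constraints.*

**Proof:** We replace screening by an amplification in the manner of Valiant [V84]. Given a committee, take a complete $(k+1)$-ary tree of depth $\lceil\log_2(2\log_2n)\rceil$. At each leaf put $x(B)$ for an independent uniform member $B$, and at each internal node put a merge of its children. The tree has polylogarithmic size.

Let $p_j$ be the probability that a node of height $j$ lies outside a fixed light constraint, and let $\kappa=(k+1)^2/2$. Then $\kappa p_0\le1/2$ and $\kappa p_{j+1}\le(\kappa p_j)^2$. So the root lies in every light constraint of $H$, except with probability $1/n$.

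Find the set $Y$ of input constraints that miss the root. If $Y$ meets $W$ or $|Y|>u$, repeat the round. This happens with probability at most $2/n$. Otherwise add $Y$ to $W$. After $k+1$ successful rounds we have $k+1$ points whose sets $Y$ are pairwise disjoint, and their merge lies in every member of $H$. □

## 6 Helly systems with no linear algorithm

We hide the labels of one line of a pseudo-cube among the labels of a vertex. Each hidden constraint looks typical when examined alone, and the algorithm must find out that they are related. We first treat a communication problem with this feature. Distances between distributions are total variation distances.

There are $N$ players, each holding an element of a finite set $\Phi$. In a *protocol*, the transcript so far determines either the final answer or the player who writes the next bit. That bit depends on the transcript and on the player's element. Protocols are deterministic and of bounded length.

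Let $\nu$ be a distribution on $\Phi$, and let $\pi$ be a distribution on $\Phi^\ell$ all of whose marginals are $\nu$. Under $P_0$, the players hold independent samples from $\nu$. Under $P_1$, a uniformly random ordered tuple of $\ell$ distinct players instead receives a sample from $\pi$.

**Lemma 6.1** *Let $b=\lfloor(\log_2N)/(4\ell)\rfloor\ge1$. If a protocol writes $\beta N$ bits on average under $P_0$, then the distance between its transcripts under $P_0$ and $P_1$ is at most $\ell\beta/b+\eta$, where*
$$\eta=\ell\,2^{-b}+\ell\sqrt{2^b/N}+\ell^2/\sqrt N .$$

**Proof:** We may assume that $\nu$ has full support. At any moment, the inputs consistent with the transcript form a product of sets $A_u$, one for each player $u$. Put $f_u(y)=1/\nu(A_u)$ for $y\in A_u$, and $f_u(y)=0$ otherwise. The likelihood ratio of the final transcript is
$$L=E_{y\sim\pi}\ \operatorname*{avg}_{u_1,\dots,u_\ell\text{ distinct}}\ \prod_jf_{u_j}(y_j),$$
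and the distance to be bounded is $E(1-L)_+$. Here and below, the transcript is distributed according to $P_0$.

When $u$ writes a bit, $A_u$ is split in two, and each part is chosen with probability proportional to its measure. Hence $f_u(y)$ is a martingale for each fixed $y$, and the expectation of $1/\nu(A_u)$ at most doubles with each bit that $u$ writes.

Let $A_u^*$ and $f_u^*$ be the values after the first $b$ bits written by $u$, or the final values if $u$ writes fewer. Then $Ef_u^*(y)=1$ and $E[1/\nu(A_u^*)]\le2^b$. Only one player writes at a time, so $f_u^*(y)$ and $f_{u'}^*(y)$ are uncorrelated for $u\ne u'$. For $y$ drawn from $\nu$ independently of the transcript, we have $E_y f_u^*(y)^2=1/\nu(A_u^*)$. Therefore
$$E\bigl(\operatorname{avg}_uf_u^*(y)-1\bigr)^2\le2^b/N.\qquad(2)$$

Call $u$ *bad* if it writes more than $b$ bits or if $\nu(A_u^*)<4^{-b}$. By Markov's inequality, the expected fraction of bad players is at most $\beta/b+2^{-b}$. Let $g_u=0$ if $u$ is bad, and $g_u=f_u^*=f_u$ otherwise, and let $g=\operatorname{avg}_ug_u$. The function $f_u^*-g_u$ is nonnegative, and its $\nu$-mean is the indicator that $u$ is bad. With (2), this gives
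$$E(1-g(y))_+\le\sqrt{2^b/N}+\beta/b+2^{-b}.\qquad(3)$$

Now $0\le g_u\le\min(f_u,4^b)$ and $4^{b\ell}\le\sqrt N$. Moreover, $\ell$ independent uniform players fail to be distinct with probability at most $\ell^2/N$. So
$$L\ge E_{y\sim\pi}\prod_jg(y_j)-\ell^2/\sqrt N\ \ge\ 1-\sum_jE_{y\sim\pi}(1-g(y_j))_+-\ell^2/\sqrt N .$$
Each $y_j$ has distribution $\nu$, and the lemma follows from (3). □

Two difficulties remain. A local query involves several constraints, and the labels of a random vertex need not be independent. We remove the first by revealing almost all of the input, an idea related to symmetrization in multiparty communication [PVZ12]. We remove the second by a finite de Finetti argument, as in [DF80].

**Theorem 6.1** *Suppose that $(X,C)$ has pseudo-cubes of side $\ell$ in every dimension. Then every $t$-local algorithm has cost at least $c\,n\log_2n/(t\ell^2)$ for all $n\ge n_0(t,\ell)$, where $c>0$ is an absolute constant.*

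**Proof:** Let $q$ be the cost at size $n$. We may assume that $q\le n\log_2n$. Cut the algorithm off after $Q=\lceil100q\rceil$ queries, which changes its error by at most $1/100$. Its probability of answering "feasible" on any feasible input then exceeds that on any infeasible input by more than $0.3$.

Put $N=\lfloor n^{1/4}\rfloor$ and $K=2^{2^Q}$. Choose $r$, and then $m$, so large that $\kappa=(n+r+1)^2/m$ satisfies
$$\kappa+N\bigl(2\sqrt{K/r}+3\kappa\bigr)\le n^{-2}.\qquad(4)$$
Fix a pseudo-cube of dimension $m$ and side $\ell$.

*The inputs.* Choose independently a uniform vertex $v$, a uniform sequence $i_0,i_1,\dots,i_{n+r}$ of distinct directions, and a uniform set $U$ of $N$ input positions. The feasible input has $h_{i_p}(v)$ in position $p$, for $1\le p\le n$.

Give every line a fixed cyclic order. Let $v_1=v,v_2,\dots,v_\ell$ be successive vertices of the $i_0$-line through $v$, going round more than once if necessary. The constraints $a_j=h_{i_0}(v_j)$ are infeasible together. The infeasible input is obtained from the feasible one by writing $a_1,\dots,a_\ell$ over a uniform ordered tuple of distinct positions in $U$.

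Neither input distribution, taken alone, requires knowledge of $U$, since the overwritten tuple is uniform among all positions. By averaging, we can fix a deterministic decision tree of depth at most $Q$ that retains the gap of $0.3$ between the two distributions.

*The protocol.* Modify the tree so that it stops and answers "infeasible" whenever a query names two distinct positions in $U$. The feasible input is independent of $U$. So on that input the modification takes effect with probability at most $Qt^2N^2/n^2=o(1)$, and the expected number of queries that name a position in $U$ is at most $QtN/n$. On the infeasible input, the modification can only make the answer "feasible" less likely. The gap is therefore still at least $0.3-o(1)$.

Fix $U$ and the input constraints outside $U$. For $h\in C$, let $\varphi(h)$ list the answers at all nodes of the tree that name exactly one position in $U$, when $h$ is put in that position. The map $\varphi$ takes at most $K$ values. The modified tree is now a protocol whose players are the positions in $U$, each holding the value of $\varphi$ on its constraint.

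*Independence.* Let $Z$ consist of $U$ and the labels $h_{i_p}(v)$ for $1\le p\le n+r$ with $p\notin U$. It determines $\varphi$ and the protocol. Let $\nu_Z$ be the conditional distribution of $\varphi(a_1)$ given $Z$, and let $\pi_Z$ be that of $(\varphi(a_1),\dots,\varphi(a_\ell))$.

Each $v_j$ is uniform and independent of the directions and of $U$. It also has the same labels as $v$ outside direction $i_0$. Hence $(Z,a_j)$ and $(Z,a_1)$ have the same distribution, and every marginal of $\pi_Z$ is exactly $\nu_Z$.

Let $\hat\nu$ be the empirical distribution of $\varphi(h_i(v))$ over all $m$ directions. Let $\nu'$ be the empirical distribution over $i_{n+1},\dots,i_{n+r}$, which is a function of $Z$. Conditioned on $v$, $U$ and any of the chosen directions, the other chosen directions are within distance $\kappa$ of independent uniform ones. We use this fact three times.

First, condition on $v$, $U$ and the $i_p$ with $1\le p\le n$, $p\notin U$. This fixes $\varphi$ and $\hat\nu$. The standard variance bound for an empirical distribution gives
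$$E\|\nu'-\hat\nu\|\le\sqrt{K/r}+\kappa.$$
By Jensen's inequality, the same bound holds for $E\|\nu'-E[\hat\nu\mid Z]\|$.

Second, condition also on $i_{n+1},\dots,i_{n+r}$. The direction $i_0$ is still nearly uniform, so $\|\nu_Z-E[\hat\nu\mid Z]\|\le\kappa$. Together these estimates give
$$E\|\nu_Z-\hat\nu\|\le2\sqrt{K/r}+3\kappa.$$

Third, condition also on $i_0$, which fixes all the $a_j$. The $N$ values $\varphi(h_{i_p}(v))$ with $p\in U$ are then within $\kappa$ of independent samples from $\hat\nu$.

By (4), we may therefore replace these $N$ values by independent samples from $\nu_Z$, changing their joint distribution with $Z$ and the $a_j$ by at most $n^{-2}$. After this replacement, and given $Z$, the two inputs to the protocol are exactly $P_0$ and $P_1$ for $\nu_Z$ and $\pi_Z$.

*Conclusion.* The replacement changes the gap by at most $2n^{-2}$, and the expected number of bits by at most $Qn^{-2}$. Apply Lemma 6.1 for each $Z$ and average. Since $\eta=o(1)$, we get
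$$0.3-o(1)\le\ell\,(Qt/n+o(1))/b,\qquad b=(1+o(1))\frac{\log_2n}{16\ell}.$$
This gives the stated bound on $q$. □

**Proof of the Main Theorem:** Condition 1 implies condition 2 trivially, and it implies condition 3 by Theorem 4.1. Either of conditions 2 and 3 gives a sampling rule with error $1/(4(k+1)^2)$, the former by Theorem 4.1. So either implies condition 4, by Theorem 5.1. If condition 1 fails, Theorem 6.1 gives the lower bound, and condition 4 fails as well. □

**Application 6.1** *A hard system without squares.*

We use the following theorem of Januszkiewicz and Świątkowski [JS03], [JS06], whose construction plays a similar role in [BCDMY22].

**Theorem (Januszkiewicz and Świątkowski)** *For every $m\ge2$ there is a finite graph with no induced four-cycle whose maximal cliques all have $m$ vertices, and in which every clique of $m-1$ vertices lies in exactly two maximal cliques.*

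Take the ordered maximal cliques as the vertices of a pseudo-cube. Two of them form an $i$-line if they differ only in the $i$th entry. Those two entries are not adjacent, so we get a pseudo-cube of dimension $m$ and side two.

The clique system of the disjoint union of these graphs therefore needs $\Omega(n\log n)$ local queries. Yet it does not contain the four facets of a square, since these would form an induced four-cycle. For the same reason it satisfies a colorful Helly theorem with two colors: if every member of one finite family meets every member of another, then one of the two families is feasible. So even a colorful Helly theorem does not guarantee a linear local algorithm.

## 7 Linear algorithms without objective functions

We now construct the system promised in Section 3.

**Theorem 3.2** *There is a compact Helly system with Helly number two that has a sampling rule with error $2/(s+1)$ for every order $s\ge1$, and hence a local algorithm of cost $O(n)$, but is not a GLP system.*

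**Proof:** We build finite graphs $\Gamma_D$, each with a map $x_D$ that assigns to every clique a clique containing it. They will have the following properties.

(a) Every clique of at most $D$ vertices has two nonadjacent common neighbors.

(b) Every clique $G$ has at most two vertices $h$ with $h\notin x_D(G-h)$.

Let $\Gamma_0$ be two isolated vertices, and let $x_0(G)=G$.

Suppose that $\Gamma_D$ has $p$ maximal cliques. Take a finite $2p$-regular graph of girth at least seven [ES63], and orient it so that every node has $p$ outgoing arcs. At each node $z$ put a copy $\Gamma^z$ of $\Gamma_D$, and label the arcs leaving $z$ with the $p$ maximal cliques of this copy. Let $P(z)$ be the union of the labels of the arcs entering $z$.

To form $\Gamma_{D+1}$, make each $P(z)$ a clique and join it completely to $\Gamma^z$. This adds no edge inside a copy, because $P(z)$ meets each copy in a clique.

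We claim that a clique meeting two or more copies lies in $P(z)\cup\Gamma^z$ for a unique $z$. Let $I(z)$ consist of $z$ and its in-neighbors. Two nodes of $I(z)$ are joined by a path of at most two arcs, all entering $z$. A closed trail of length at most six is impossible. So two distinct nodes lie together in at most one set $I(z)$, and nodes that lie pairwise in such sets all lie in the same one. Every vertex of our clique has an edge to a vertex of the clique in another copy, and all these edges must come from that one $z$. This proves the claim.

Call this $z$ the *home* of the clique. The home of a nonempty clique inside $\Gamma^z$ is $z$, and the empty clique gets an arbitrary home. For a clique $G$ with home $z$, put
$$x_{D+1}(G)=P(z)\cup x_D(G\cap\Gamma^z),$$
where $x_D$ is applied in the copy $\Gamma^z$.

To check (a), let $|G|\le D+1$. We look for a node $z$ with $G\subseteq P(z)\cup\Gamma^z$ and $|G\cap\Gamma^z|\le D$. If $G$ meets two copies, its home will do. Otherwise $G$ lies in the label of some arc, and the head of that arc will do. By induction, $G\cap\Gamma^z$ has two nonadjacent common neighbors in $\Gamma^z$. They are also adjacent to all of $P(z)$.

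To check (b), we may assume that $|G|\ge3$. Let $z$ be the home of $G$. If every $G-h$ has home $z$, then the exceptional vertices of $G$ are those of $G\cap\Gamma^z$, and induction applies. Otherwise some $G-h$ lies in a single copy other than $\Gamma^z$, and $h$ lies outside that copy. Then $G-h\subseteq P(z)$. For every other $h'\in G$, the clique $G-h'$ meets two copies and so has home $z$. Thus $h'\in P(z)\subseteq x_{D+1}(G-h')$, and only $h$ can be exceptional.

Now take the clique system of the disjoint union of all the $\Gamma_D$. For a feasible family $B$ in $\Gamma_D$, let $S(B)$ be the image under $x_D$ of its underlying set. A repeated member of a family is never extreme. So by (b) and Observation 2.1, the rule of order $s$ has error $2/(s+1)$.

Finally, suppose that the constraints of $\Gamma_D$ had an objective function of combinatorial dimension at most $D$. Let $F$ be a basis with the largest feasible value, and let $a,a'$ be the neighbors given by (a). Then $w(F+a)=w(F+a')=w(F)$. By Observation 4.1, $F+a+a'$ is feasible, which is false. So the system is not a GLP system. □

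## 8 Semialgebraic Helly-type theorems

In geometric Helly-type theorems, each constraint is often a subset of $\mathbb R^d$ defined by one fixed semialgebraic formula in a fixed number of real coefficients. We then say that the constraints have *constant description complexity*. We work on the real RAM, with roots of polynomials of bounded degree available at unit cost.

We use three standard facts about such constraints.

1. The ranges $\{h\mid x\notin h\}$ have bounded VC dimension.
2. For $r$ constraints, the feasibility and optimization problems below can be solved in time polynomial in $r$ [BPR06].
3. For constant $\varepsilon$, an $\varepsilon$-net of constant size for these ranges can be computed in deterministic linear time [CM96].

Following [A94], a *parameterized Helly system* has constraints $h_\lambda$ that grow with a parameter $\lambda$, here ranging over a real interval, such that each $H_\lambda$ has Helly number $k$. For a nonempty subfamily $G$, let $w(G)$ be the least $\lambda$ at which $G_\lambda$ is feasible, or $\Omega$ if it is never feasible. We assume that this least value is attained. Amenta's Main Theorem further assumes that the point found at that value is unique. Our next theorem does not.

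**Theorem 8.1** *Suppose that the input is a parameterized Helly system with constant Helly number $k$ and attained minima, and that the sets $\{(x,\lambda)\mid x\in h_\lambda\}$ have constant description complexity. Then $w(H)$ can be computed without error in expected $O(n)$ time. In particular, so can the feasibility of a family with constant Helly number and constant description complexity.*

**Proof:** We use reweighting [C95], [BG95], with a polynomial multiplier as in [AKZ19]. Choose a constant $\alpha\in(0,1/2)$ so small that subproblems of size $\lceil n^\alpha\rceil$ can be solved in $O(n)$ time, and let $\eta=n^{-\alpha/2}$. Start with unit weights.

In each round, draw a weighted sample $R$ of size $\lceil n^\alpha\rceil$. Let $\lambda$ be the largest value of $w(R)$ seen so far, and stop if it is $\Omega$. Otherwise find $x\in\bigcap R_\lambda$, and compute $Y=\{h\mid x\notin h_\lambda\}$. If $Y$ carries at most a fraction $\eta$ of the weight, call the round successful and multiply the weights in $Y$ by $1/\eta$. For large $n$, the $\varepsilon$-net theorem makes each round stop or succeed with probability at least $1/2$. Return $\lambda$ after $T=\lceil4k/\alpha\rceil$ successful rounds.

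Clearly $\lambda\le w(H)$. Among the subfamilies of at most $k$ members, let $A$ have the largest value. The Helly property gives $w(A)=w(H)$. If the final $\lambda$ were smaller than this, every set $Y$ would have met $A$. Some weight would then be at least $\eta^{-T/k}\ge n^2$. But the total weight is at most $2^Tn$, a contradiction for large $n$. Inputs of bounded size are solved directly. □

**Application 8.1** *Topological Helly theorems.*

Goaoc et al. [GPPTW17] bound the Helly number of a finite family in $\mathbb R^d$ in terms of $d$ and a bound on the first $\lceil d/2\rceil$ reduced $\mathbb Z_2$-Betti numbers of the intersections of its proper subfamilies. They note that GLP applies if the same kind of bound holds after intersecting with the level sets of an objective function. For sets of constant description complexity, Theorem 8.1 decides feasibility in expected linear time with no such function. This covers every good cover by such sets in any fixed dimension.

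Theorem 8.1 requires the Helly property only of the input. When it holds for the whole semialgebraic family, we can also find a point.

**Theorem 8.2** *Let $C$ consist of the sets defined by a fixed semialgebraic formula, as its coefficients range over a fixed semialgebraic set. If $(\mathbb R^d,C)$ is a compact Helly system, then a common point of $n$ constraints, or an infeasible subfamily of constant size, can be found in deterministic $O(n)$ time.*

**Proof:** The statement that $x$ is a merge of $x_0,\dots,x_k$ is a fixed first-order formula over the reals, and such an $x$ always exists. By quantifier elimination, a merge can be computed in constant time.

We follow the recursion of Chazelle and Matoušek [CM96], with a merge in place of the objective function. Solve inputs of bounded size directly. Otherwise compute an $\varepsilon$-net $R$ of constant size, with $\varepsilon=1/(4k(k+1))$. For $j=0,\dots,k$, recursively find a common point $x_j$ of $R\cup Y_0\cup\dots\cup Y_{j-1}$, and let $Y_j$ be the input constraints that miss $x_j$. If any call finds an infeasible subfamily, return it.

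The sets $Y_j$ are pairwise disjoint, so a merge of $x_0,\dots,x_k$ lies in every input constraint. Since $R$ is a net, $|Y_j|\le\varepsilon n$. For large $n$, each of the $k+1$ recursive calls therefore has size at most $n/(2(k+1))$. The remaining work is $O(n)$, so the total is $O(n)$. □

## 9 Concluding Remarks

Our dichotomy concerns decision with bounded error. To remove the error we used merges or semialgebraic structure. It would be interesting to know whether every system in the linear class has a linear local algorithm that never errs.

The side $8k^2(k+1)^2$ in the Main Theorem is unlikely to be best possible, and perhaps side $k$ is enough. We also do not know whether good covers in a fixed dimension, with no bound on their description complexity, can contain pseudo-cubes of fixed side and unbounded dimension.

We have not characterized the GLP systems themselves. Theorem 3.2 shows that they form a proper subclass of the systems with linear algorithms, but its example is combinatorial. Is every semialgebraic Helly system a GLP system?
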